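# Stable inverse optimization for multi-objective linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inverse multi-objective linear programming seeks the least modification of $k$ objectives, measured by the sum of the $\ell_p$-norms of their changes, that makes a given feasible point weakly efficient. It is known that changing one objective suffices. This paper asks what is lost when the answer must depend stably on the data. For $1<p<\infty$ and any feasible region with more than one point, the best approximation ratio of a solution rule with $N$ continuous pieces is exactly $\lceil k/N\rceil$. A continuous rule with a finite ratio must sometimes change every objective. For $p=2$, the least Lipschitz constant of a deterministic rule lies between $k-1$ and $3k+1$. Randomization restores the one-objective property: for $p=2$ and $0<\epsilon\le1$, we obtain ratio $1+\epsilon$ with Lipschitz constant $O(\sqrt{k/\epsilon}+\epsilon^{-1}\ln k)$. Both terms are necessary when $k\ge4$ and the given point is in the relative interior of a face of dimension at least $k$.

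**Keywords** Multi-objective linear programming · Inverse optimization · Stability · Lipschitz continuity · KKM lemma

## 1 Introduction

In multi-objective linear programming (MOLP), several linear objectives are minimized over a polyhedron. A feasible point is weakly efficient if no other feasible point is better in all the objectives. In practice, the coefficients of the objectives are often estimates.

Inverse optimization (IO) corrects such estimates so that they explain a known decision. It was studied for shortest paths by Burton and Toint [4], and for linear programming by Zhang and Liu [16] and Ahuja and Orlin [1]. Roland et al. [13] treated multi-objective combinatorial problems. Chan et al. [5] inferred objective weights, and Dong and Zeng [6] protected multi-objective IO against uncertainty in the observed decisions.

Naghavi, Foroughi and Zarepisheh [12] introduced the problem considered here, inverse MOLP (IMOLP). They proved that some optimal solution changes only one of the $k$ objectives, and they found it by solving one convex problem per objective. When two of these problems have nearly the same value, an arbitrarily small revision of the estimate can move the entire correction from one objective to another. This paper asks whether such jumps can be avoided, and at what cost. To our knowledge, this question has not been studied.

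We consider rules that assign a corrected criteria matrix to every estimate. Their ratio is the worst-case factor by which the correction exceeds the least one. If the feasible region is not a single point, we prove the following.

- For $1<p<\infty$, the best ratio of a rule with $N$ continuous pieces is $\lceil k/N\rceil$. Thus continuity costs exactly a factor $k$. Also, choosing among fewer than $k$ continuous candidates loses at least a factor 2, so the $k$ candidates of [12] cannot be reduced (Theorem 2).
- For $p=2$, the least Lipschitz constant of a deterministic rule is of order $k$, whatever the polyhedron and its dimension (Corollary 1 and Theorem 3).
- For $p=2$ and $0<\epsilon\le1$, a randomized rule changes at most one objective, has ratio $1+\epsilon$, and has Lipschitz constant $O(\sqrt{k/\epsilon}+\epsilon^{-1}\ln k)$. For $k\geq4$, this order is optimal in the relative interior of faces of dimension at least $k$ and at sufficiently flat vertices in dimension at least $k$ (Theorems 4 and 5).

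Several earlier lines of work are related. Kainen et al. [8] and Tsar'kov [15] studied when a non-convex set admits continuous near-best approximations. Steiner points give Lipschitz selections from convex sets, with constants that grow with the dimension [3]. Counting continuous pieces follows Smale's topological complexity of algorithms [14]. Our notions of randomized stability are those of Kumabe and Yoshida [11], who used randomization and regularization to stabilize graph algorithms. Epasto et al. [7] showed that choosing a nearly best one of $k$ numbers smoothly costs a factor of order $\ln k$. Our logarithmic term is of this kind. The term $\sqrt{k/\epsilon}$ has a different source, namely the instability of the correction within a single objective.

Section 2 collects the required facts, and Sect. 3 recalls the single-objective case. Section 4 contains the results, the algorithm and a numerical example. Section 5 concludes.

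## 2 Preliminaries

We write $c_i$ for the $i$-th row of $C\in\mathbb R^{k\times n}$, and $cy$ or $\langle c,y\rangle$ for the inner product of two vectors. Consider

$$\min\{Cx\mid x\in S\},\qquad S=\{x\in\mathbb R^n\mid Ax\ge b\}.\tag{MOLP$(C)$}$$

A point $\hat x\in S$ is fixed throughout, and we assume that $S\ne\{\hat x\}$. Let $\hat K$ be the cone generated by the rows of $A$ that are active at $\hat x$. Its polar cone
$$\hat K^\circ=\{y\mid ay\le0\text{ for all }a\in\hat K\}$$
contains a nonzero vector, because $\hat x-x\in\hat K^\circ$ for all $x\in S$.

Let $\mathcal M$ be the set of matrices $\hat C$ for which $\hat x$ is weakly efficient in MOLP$(\hat C)$, and let $\mathcal U=\mathbb R^{k\times n}\setminus\mathcal M$. Put $W=\{w\in\mathbb R^k\mid w\ge0,\ \sum_iw_i=1\}$.

**Lemma 1** [12, Lemma 2] *A matrix $\hat C$ belongs to $\mathcal M$ if and only if $w\hat C\in\hat K$ for some $w\in W$.*

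Hence $\mathcal M$ is closed, and

$$\hat C\in\mathcal M,\ \ y\in\hat K^\circ\quad\Longrightarrow\quad\hat c_iy\le0\ \text{ for some }i.\tag{1}$$

As in [12], the matrix norm is $\|C\|=\sum_i\|c_i\|_p$. Define

$$\rho(C)=\min_{\hat C\in\mathcal M}\|C-\hat C\|,\qquad d(C)=\min_{w\in W,\ a\in\hat K}\|wC-a\|_p .$$

The first quantity is the optimal value of IMOLP. Both functions are 1-Lipschitz and vanish exactly on $\mathcal M$.

For a nonempty set $G\subseteq\{1,\dots,k\}$, let $\Lambda_G=\{\lambda\in\mathbb R^k\mid\lambda\ge0,\ \sum_{i\in G}\lambda_i=1\}$, and consider the convex problem

$$\rho_G(C)=\min\{\|z\|_p\mid z=\lambda C-a,\ \lambda\in\Lambda_G,\ a\in\hat K\}.\tag{Q$_G$}$$

The feasible vectors $z$ form a polyhedron, so the minimum is attained. For $G=\{j\}$, this is Problem Q$_j$ of [12], and we write $\rho_j$ for its value. For $G=\{1,\dots,k\}$, the value is $d(C)$.

**Theorem 1** [12, Theorems 2 and 3] *For every $C$, $d(C)\le\rho(C)=\min_j\rho_j(C)$.*

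We also need the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma, in its standard version for open sets.

**Lemma 2** [10] *Let $O_1,\dots,O_k$ be relatively open subsets of $W$. If every $s\in W$ belongs to some $O_i$ with $s_i>0$, then these sets have a common point.*

Finally, the *slope* at $C$ of a map $F$ with values in a normed space is
$$\limsup_{C'\to C}\frac{\|F(C')-F(C)\|}{\|C'-C\|}.$$
A map on $\mathbb R^{k\times n}$ whose slope is at most $L$ everywhere is $L$-Lipschitz, as one sees by restricting it to segments.

## 3 Stable inverse single-objective linear programming

For $k=1$, Lemma 1 gives $\mathcal M=\hat K$. The inverse problem is then the projection of the cost vector onto a closed convex cone. For $1<p<\infty$, this projection is unique and continuous. For $p=2$, it is 1-Lipschitz. So there is no conflict between optimality and stability when there is only one objective.

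## 4 Stable inverse multi-objective linear programming

We first determine the cost of continuity. We then construct Lipschitz rules, prove matching lower bounds, and illustrate the resulting algorithm.

### 4.1 Problem formulation and characteristics

**Definition 1** A *rule* is a map $R:\mathbb R^{k\times n}\to\mathcal M$ with $R(C)=C$ for $C\in\mathcal M$. It has *ratio* $\alpha$ if $\|R(C)-C\|\le\alpha\rho(C)$ for all $C$. It has *$N$ pieces* if $\mathcal U$ is a union of $N$ sets such that the restriction of $R$ to each of them is continuous.

The pieces may be arbitrary sets. The definition therefore covers every method that computes $N$ continuous candidates and selects one of them in any way. It also covers every decision tree with $N$ leaves and a continuous output at each leaf.

If $R$ has ratio $\alpha$, then

$$\|R(C')-R(C)\|\le(1+\alpha)\|C'-C\|\qquad\text{for all }C\in\mathcal M\text{ and all }C',\tag{2}$$

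because $\rho(C')\le\|C'-C\|$. So a rule with a finite ratio has one piece if and only if it is continuous.

Let $C[G,z]$ denote the matrix obtained by subtracting $z$ from each row $c_i$ with $i\in G$.

**Lemma 3** *Let $z=\lambda C-a$ with $\lambda\in\Lambda_G$ and $a\in\hat K$. Then:*

(i) $C[G,z]\in\mathcal M$.

(ii) $\rho(C)\|\lambda\|_\infty\le\|z\|_p$.

(iii) $\rho_G(C)\le\rho_j(C)$ *for all* $j\in G$.

(iv) $\rho_G$ *is continuous on $\mathcal U$. If $1<p<\infty$, the optimal vector $z_G(C)$ of* Q$_G$ *is unique and continuous on $\mathcal U$.*

*Proof* (i) We have $\lambda C[G,z]=\lambda C-z=a$. Normalize $\lambda$ and apply Lemma 1.

(ii) If $\lambda_i>0$, then $z/\lambda_i$ is feasible for Q$_i$. Hence $\rho(C)\le\|z\|_p/\lambda_i$.

(iii) Let $(\mu,a')$ solve Q$_j$. Dividing it by $\sum_{i\in G}\mu_i\ge1$ gives a feasible solution of Q$_G$ whose value is no larger.

(iv) Let $C^\nu\to C\in\mathcal U$. Using an optimal pair for $C$ at $C^\nu$ shows that $\limsup\rho_G(C^\nu)\le\rho_G(C)$. By (ii), optimal pairs $(\lambda^\nu,a^\nu)$ for $C^\nu$ are bounded. Each of their cluster points is feasible for $C$, and hence optimal. This proves the continuity of $\rho_G$. For $1<p<\infty$, strict convexity makes $z_G(C)$ unique, so $z_G(C^\nu)\to z_G(C)$. □

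The next theorem gives the exact trade-off between the number of pieces and the ratio.

**Theorem 2** *Let $1\le p\le\infty$, $N\ge1$ and $g=\lceil k/N\rceil$.*

(i) *If a rule has $N$ pieces and a finite ratio $\alpha$, then $\alpha\ge g$, and the rule changes at least $g$ rows of some matrix.*

(ii) *For $1<p<\infty$, some rule with $N$ pieces has ratio $g$ and never changes more than $g$ rows. For $p\in\{1,\infty\}$, the same holds with any ratio larger than $g$.*

*Proof* (i) Choose $y\in\hat K^\circ$ with dual norm one, and $v$ with $\|v\|_p=vy=1$. For $s\in W$, let $C(s)$ have the rows $t_i(s)v$, where

$$t_i(s)=\Big(s_i+\frac1{k\alpha}\Big)^{-1}.$$

Any vector $\hat c$ with $\hat cy\le0$ is at distance at least $t_i(s)$ from $t_i(s)v$. On the other hand, replacing a row by zero gives a matrix in $\mathcal M$. By (1), and since necessarily $\alpha\ge1$,

$$\tfrac12\le\rho(C(s))=\min_it_i(s)<k.$$

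Write $R_i(s)$ for the $i$-th row of $R(C(s))$. By (1), we can label each $s$ with an index $i$ such that $R_i(s)y\le0$. For this index,
$$t_i(s)\le\alpha\rho(C(s))<k\alpha,$$
and therefore $s_i>0$.

Fix $0<\delta<\frac12$, and assign each $s$ to a piece containing $C(s)$. Choose $r_s>0$ so that $\|R(C(s'))-R(C(s))\|\le\delta$ whenever $s'$ is assigned to the same piece and $\|s'-s\|_2<2r_s$. Let $O_i$ be the union of the open balls in $W$ with center $s$ and radius $r_s$, over all $s$ with label $i$.

By Lemma 2, there are points $s^1,\dots,s^k$, with labels $1,\dots,k$, whose balls have a common point. At least $g$ of them are assigned to the same piece. Let $G$ be the set of their labels, and let $s$ be one of them with the largest radius. Then $\|s^i-s\|_2<2r_s$ for $i\in G$, so
$$R_i(s)y\le R_i(s^i)y+\delta\le\delta.$$
Consequently,

$$\|t_i(s)v-R_i(s)\|_p\ge t_i(s)-\delta\ge(1-2\delta)\rho(C(s))\qquad(i\in G).\tag{3}$$

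Thus at least $g$ rows are changed, and $\alpha\ge(1-2\delta)g$. Let $\delta\to0$.

(ii) Let $1<p<\infty$. Split $\{1,\dots,k\}$ into at most $N$ groups of at most $g$ indices each. For $C\in\mathcal U$, take the first group $G$ with the smallest $\rho_G(C)$, and put $R(C)=C[G,z_G(C)]$. By Lemma 3, this is a rule with $N$ pieces. By Lemma 3(iii) and Theorem 1,
$$\|R(C)-C\|=|G|\,\rho_G(C)\le g\min_j\rho_j(C)=g\rho(C).$$

For $p\in\{1,\infty\}$, use the rule constructed for an exponent $p'\in(1,\infty)$. Its ratio in the $\ell_p$-norm is at most $g\,n^{|1/p-1/p'|}$, which tends to $g$ as $p'\to p$. □

For $N=k$, the rule in (ii) is the algorithm of [12]. For $N=1$, it translates all the objectives by the vector found in the first phase of that algorithm. So, for $1<p<\infty$, the problem used in [12] only as a test and a bound already yields a best continuous rule.

The parallel rows in the proof of (i) are only a convenience. The argument still works if fixed vectors $v_i\in\hat K$ with $v_iy=0$ are added to the rows. If $\hat x$ is a vertex and $k<n$, take $y$ normal to a facet of $\hat K$. The objectives can then be chosen linearly independent.

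**Corollary 1** *For $1\le p\le\infty$, every $L$-Lipschitz rule has $L\ge k-1$.*

*Proof* Comparing $C$ with a nearest matrix in $\mathcal M$ shows that the rule has ratio $L+1$. Take $s$ as in (3) with $N=1$, so that $G$ contains all the indices. Obtain $C'$ from $C(s)$ by replacing a shortest row by zero. Then $R(C')=C'$ and $\|C'-C(s)\|=\rho(C(s))$. Applying (3) to the other $k-1$ rows gives $L\ge(1-2\delta)(k-1)$. Let $\delta\to0$. □

### 4.2 Lipschitz rules

From now on, $p=2$. To obtain Lipschitz bounds, we add a quadratic regularization term to Q$_G$:

$$\min\{\|\lambda C-a\|_2^2+\tau^2\|\lambda\|_2^2\mid\lambda\in\Lambda_G,\ a\in\hat K\}.\tag{Q$_G^\tau$}$$

For $\tau>0$, the objective is a positive definite quadratic form in $(\lambda,a)$, so the solution is unique. The parameter $\tau$ will be proportional to $d(C)$ or $\rho(C)$. It then vanishes as $C$ approaches $\mathcal M$, but the slope of the correction can still be bounded.

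**Lemma 4** *Let $\tau:\mathcal U\to(0,\infty)$ be $\theta$-Lipschitz. For $C\in\mathcal U$, let $(\lambda,a)$ solve* Q$_G^{\tau(C)}$, *and put $z(C)=\lambda C-a$. The slope of $z$ at $C$ is at most*

$$\|\lambda\|_\infty+\frac{\|z(C)\|_2}{2\tau(C)}+\theta\|\lambda\|_2 .$$

*Proof* Let primes denote the quantities for $C'=C+E$. Testing the optimality condition of each problem with the solution of the other gives

$$\langle z,\,z'-z-\lambda'E\rangle+\tau^2\langle\lambda,\lambda'-\lambda\rangle\ge0,$$
$$\langle z',\,z-z'+\lambda E\rangle+\tau'^2\langle\lambda',\lambda-\lambda'\rangle\ge0.$$

Put $X=\|z'-z\|_2$ and $Y=\tau'\|\lambda'-\lambda\|_2$. Adding the two inequalities, we obtain

$$X^2+Y^2\le\langle z'-z,\lambda E\rangle-\langle z,(\lambda'-\lambda)E\rangle+(\tau^2-\tau'^2)\langle\lambda,\lambda'-\lambda\rangle .$$

We have $\|\lambda E\|_2\le\|\lambda\|_\infty\|E\|$, $\|Ez\|_2\le\|E\|\|z\|_2$ and $|\tau-\tau'|\le\theta\|E\|$. Hence the right-hand side is at most $B_1X+B_2Y$, where

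$$B_1=\|\lambda\|_\infty\|E\|,\qquad B_2=\frac{\|z\|_2+\theta(\tau+\tau')\|\lambda\|_2}{\tau'}\,\|E\|.$$

It follows that $X^2-B_1X\le B_2^2/4$, and so $X\le B_1+B_2/2$. Divide by $\|E\|$ and let $E\to0$. □

**Theorem 3** *Let $p=2$ and $0<\epsilon\le1$. There is a rule with ratio $k\sqrt{1+\epsilon}$ and Lipschitz constant at most $1+k(2+\epsilon^{-1/2})$. In particular, the least Lipschitz constant of a rule lies between $k-1$ and $3k+1$.*

*Proof* Take $G=\{1,\dots,k\}$ and $\tau(C)=\sqrt\epsilon\,d(C)$. For $C\in\mathcal U$, put $R(C)=C[G,z(C)]$, with $z(C)$ as in Lemma 4.

Here $\Lambda_G=W$, so every feasible $\lambda$ has $\|\lambda\|_2\le1$. Comparison with a solution of Q$_G$ gives $\|z(C)\|_2^2\le(1+\epsilon)d(C)^2$. Since $d\le\rho$, this proves the ratio.

By Lemma 4, the slope of $z$ is at most
$$1+\frac{\sqrt{1+\epsilon}}{2\sqrt\epsilon}+\sqrt\epsilon\le2+\epsilon^{-1/2}.$$
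So the slope of $R$ satisfies the stated bound on $\mathcal U$. By (2), it does so on $\mathcal M$ as well. The last assertion follows from the case $\epsilon=1$ and Corollary 1. □

No continuous deterministic rule can avoid the factor $k$ in the ratio. We now show that randomization removes it.

**Definition 2** A *randomized rule* is a family of random matrices $R(C)\in\mathcal M$ on one probability space, with $R(C)=C$ for $C\in\mathcal M$. It has *ratio* $\alpha$ if $\mathbb E\|R(C)-C\|\le\alpha\rho(C)$ for all $C$. It is *$L$-Lipschitz* if

$$\mathbb E\|R(C)-R(C')\|\le L\|C-C'\|\qquad\text{for all }C,C'.$$

It is *weakly $L$-Lipschitz* if, for each pair $C,C'$, this inequality holds for some coupling of the distributions of $R(C)$ and $R(C')$.

These are the shared-randomness and earth mover's notions of [11]. Our upper bound holds for the stronger notion, and our lower bound for the weaker one.

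**Theorem 4** *Let $p=2$, $k\ge2$ and $0<\epsilon\le1$. There is a randomized rule that almost surely changes at most one row and satisfies $\|R(C)-C\|\le(1+\epsilon)\rho(C)$, and that is $L$-Lipschitz with*

$$L=5+\sqrt{\frac{2k}\epsilon}+\frac{72\ln k}\epsilon .$$

*Proof* For $C\in\mathcal U$, define

$$\kappa_j=\frac{\rho_j(C)}{\rho(C)},\qquad\phi_j=\max\big\{0,\ k^{1-2(\kappa_j-1)/\epsilon}-1\big\},\qquad\Phi=\sum_j\phi_j.\tag{4}$$

These truncated exponential weights satisfy $0\le\phi_j\le k-1$ and $\Phi\ge k-1$. Moreover, $\phi_j>0$ only if $\kappa_j<1+\epsilon/2$.

We select an index by correlated sampling, as in [9]. Draw independent pairs $(j_\nu,\xi_\nu)$ uniformly from $\{1,\dots,k\}\times[0,k]$, and use the same sequence for all $C$. Let $J(C)=j_\nu$ for the first $\nu$ with $\xi_\nu<\phi_{j_\nu}(C)$. The first pair accepted for $C$ or $C'$ is uniform on the union of the two acceptance regions. Hence

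$$\mathbb P\big(J(C)\ne J(C')\big)\le\frac{\sum_j|\phi_j(C)-\phi_j(C')|}{\Phi(C)}.\tag{5}$$

Put $\theta=\sqrt{\epsilon/(2k)}$ and $\tau(C)=\theta\rho(C)$. Let $z_j(C)$ be the vector of Lemma 4 for $G=\{j\}$. The rule is $R(C)=C[\{J\},z_J(C)]$ with $J=J(C)$.

*Size of the correction.* By Lemma 3(ii), an optimal multiplier $\mu$ of Q$_j$ satisfies $\|\mu\|_\infty\le\kappa_j$. Therefore
$$\|z_j\|_2^2\le\rho_j^2+\tau^2k\kappa_j^2=(1+\epsilon/2)\rho_j^2 .$$
If $\phi_j>0$, it follows that
$$\|z_j\|_2\le(1+\epsilon/2)^{3/2}\rho\le(1+\epsilon)\rho.$$

*Slope for a fixed index.* Let $\phi_j(C)>0$. By Lemma 3(ii), the regularized multiplier satisfies $\|\lambda\|_\infty\le2$, and hence $\|\lambda\|_2\le2\sqrt k$. By Lemma 4, the slope of $z_j$ at $C$ is at most
$$2+\sqrt{2k/\epsilon}+\sqrt{2\epsilon}\le4+\sqrt{2k/\epsilon}.$$

*Change of index.* Using $\mu$ at $C'$ gives $\rho_j(C')\le\rho_j(C)+\kappa_j(C)\|C'-C\|$. The same inequality holds with $C$ and $C'$ exchanged, and $\kappa_j$ is continuous on $\mathcal U$. So $\rho_j$ has slope at most $\kappa_j$, and $\kappa_j$ has slope at most $2\kappa_j/\rho$.

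If $\kappa_j>1+\epsilon/2$, then $\phi_j$ vanishes near $C$. Otherwise $\kappa_j\le3/2$, and the slope of $\phi_j$ is at most $6(\phi_j+1)\ln k/(\epsilon\rho)$. Since $\Phi+k\le3\Phi$, inequality (5) gives

$$\mathbb P\big(J(C)\ne J(C')\big)\le\Big(\frac{18\ln k}{\epsilon\rho(C)}+o(1)\Big)\|C'-C\|\qquad\text{as }C'\to C.$$

On this event, the two corrections differ by at most $2\rho(C)+2\rho(C')$.

Now regard $R$ as a map into the space of integrable random matrices. By the preceding estimates, its slope on $\mathcal U$ is at most
$$1+\big(4+\sqrt{2k/\epsilon}\big)+4\cdot\frac{18\ln k}{\epsilon}=L.$$
On $\mathcal M$, its slope is at most 3 by (2). □

### 4.3 Lower bounds for randomized rules

We next show that both terms in Theorem 4 are needed, even for rules that change many rows and are nearly optimal only in expectation. This requires enough feasible directions at $\hat x$. Given $\epsilon>0$, put $\beta=8\max\{1,\epsilon\}$ and consider the following condition.

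**(H)** There are a $k$-dimensional subspace $V\subseteq\mathbb R^n$ and a unit vector $e_0\in V$ such that every $y\in V$ with $\|y\|_2\le\beta\,e_0y$ belongs to $\hat K^\circ$.

If $\hat x$ lies in the relative interior of a face of dimension at least $k$, then (H) holds for every $\epsilon$, with $V$ parallel to that face. It also holds at a vertex if $n\ge k$ and $\hat K$ is contained in a sufficiently narrow circular cone around $-e_0$.

The following lemma is a form of Assouad's hypercube argument [2].

**Lemma 5** *Let $R$ be a weakly $L$-Lipschitz randomized rule with a finite ratio. Let $C^\sigma$, $\sigma\in\{-1,1\}^r$, be matrices such that changing one coordinate of $\sigma$ changes $C^\sigma$ by at most $h$ in norm. Put $\Delta^\sigma=C^\sigma-R(C^\sigma)$. If $F_1,\dots,F_r$ are real $\Gamma$-Lipschitz functions of a matrix, then for some $\sigma$,*

$$\frac1r\sum_{i=1}^r\sigma_i\,\mathbb EF_i(\Delta^\sigma)\le\Gamma Lh.$$

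*Proof* Since $R$ fixes $\mathcal M$, we have $L\ge1$. Changing $\sigma_i$ therefore changes $\mathbb EF_i(\Delta^\sigma)$ by at most $\Gamma(L+1)h\le2\Gamma Lh$. Pairing the sign vectors that differ only in coordinate $i$ shows that the average of $\sigma_i\mathbb EF_i(\Delta^\sigma)$ over $\sigma$ is at most $\Gamma Lh$. Now average over $i$. □

**Theorem 5** *There is an absolute constant $\gamma>0$ with the following property. Let $p=2$, $k\ge4$ and $\epsilon>0$, and assume* (H). *Every weakly $L$-Lipschitz randomized rule with ratio $1+\epsilon$ satisfies*

$$L\ge\gamma\Big(\sqrt{\frac k\epsilon}+\frac{\ln k}\epsilon\Big)\quad\text{if }\epsilon\le1,\qquad\qquad L\ge\gamma\,\frac{\sqrt k}{\epsilon^2}\quad\text{if }\epsilon\ge1.$$

*Proof* We use two families of matrices. In each, $M$ is a sufficiently large number depending only on $k$ and $\epsilon$, and all rows not listed are equal to $Me_0$. We call $\Delta$ a *correction* of $C^\sigma$ if $C^\sigma-\Delta\in\mathcal M$. Its rows are indexed like those of $C^\sigma$.

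*First family.* Here the direction in which one objective must move depends sensitively on the others. Let $r=\lfloor(k-1)/2\rfloor$, and choose orthonormal vectors $e_0,e_1,\dots,e_r,f_1,\dots,f_r$ in $V$. Put

$$\omega=\min\{1,\sqrt\epsilon\},\qquad t=\frac{6\epsilon}\omega,\qquad T=1+6\epsilon,\qquad u=\frac1{\sqrt r}\sum_{i=1}^r\sigma_ie_i .$$

Note that $2+t\le\beta$. The rows of $C^\sigma$ are

$$c_0=Te_0-M\sum_{i=1}^rf_i,\qquad c_{i,s}=\beta\Big(Mf_i+s\Big(\frac\omega{\sqrt r}\,e_i-\frac{6\epsilon}r\,\sigma_ie_0\Big)\Big)\quad(1\le i\le r,\ s=\pm1).$$

Since $c_0+\beta^{-1}\sum_ic_{i,\sigma_i}=e_0+\omega u$, Theorem 1 gives $\rho(C^\sigma)\le\sqrt{1+\omega^2}$. Changing one sign changes the matrix by $h=24\beta\epsilon/r$.

We claim that every correction with $\|\Delta\|\le2T$ satisfies

$$t\,\Delta_0u\ge T-\sqrt{1+\omega^2}\,\|\Delta\|.\tag{6}$$

For $0<\eta\le1$, put

$$\delta_i=\|\Delta_{i,1}\|_2+\|\Delta_{i,-1}\|_2+\eta,\qquad f=\frac1M\sum_i\delta_if_i,\qquad y=e_0+tu+f.$$

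For $M\ge(2T+r)/\omega$, we have $\|f\|_2\le\omega$. Hence $\|y\|_2\le\beta$, and $y\in\hat K^\circ$ by (H).

A direct computation gives $c_{i,s}y=\beta\delta_i>\Delta_{i,s}y$. For $M>2T\beta$, the unlisted rows also have a positive product with $y$ after correction. So (1) must hold for row $0$, which means that

$$T-\sum_i\delta_i=c_0y\le\Delta_0y\le t\,\Delta_0u+\sqrt{1+\omega^2}\,\|\Delta_0\|_2 .$$

Letting $\eta\to0$ proves (6).

To handle larger corrections, let $\chi(\Delta)=\min\{1,\max\{0,2-\|\Delta\|/T\}\}$. If $\chi(\Delta)<1$, the right-hand side of (6) is negative. Therefore every correction satisfies
$$t\,\chi(\Delta)\,\Delta_0u\ge T-\sqrt{1+\omega^2}\,\|\Delta\|.$$
Taking expectations and using $\omega^2\le\min\{1,\epsilon\}$, we obtain

$$t\,\mathbb E\big[\chi(\Delta^\sigma)\,\Delta^\sigma_0u\big]\ge1+6\epsilon-(1+\epsilon)(1+\omega^2)\ge3\epsilon .$$

The functions $F_i(\Delta)=\chi(\Delta)\,\Delta_0e_i$ are 3-Lipschitz, because $\chi$ is $(1/T)$-Lipschitz, is at most one, and vanishes for $\|\Delta\|\ge2T$. The last inequality says that
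$$\frac1r\sum_i\sigma_i\,\mathbb EF_i(\Delta^\sigma)\ge\frac{\omega}{2\sqrt r}\qquad\text{for every }\sigma.$$
Lemma 5 now gives

$$L\ge\frac{\omega\sqrt r}{144\,\beta\epsilon}.\tag{7}$$

Since $r\ge k/4$, this proves the theorem for $\epsilon\ge1$, and it gives the term $\sqrt{k/\epsilon}$ for $\epsilon\le1$. For $1/28<\epsilon\le1$, that term dominates $\epsilon^{-1}\ln k$ up to an absolute constant. It remains to obtain the logarithmic term for $\epsilon\le1/28$.

*Second family.* Here the choice of the objective to be moved is sensitive. Let $r=\lfloor\log_2k\rfloor-1$, so that $2^r+2r\le k$. Choose orthonormal vectors $e_0$ and $f_{i,s}$ $(1\le i\le r,\ s=\pm1)$ in $V$. The rows of $C^\sigma$ are

$$c_\pi=e_0-M\sum_{i=1}^rf_{i,\pi_i}\quad(\pi\in\{-1,1\}^r),\qquad c_{i,s}=4\Big(Mf_{i,s}+\frac{16\epsilon}r\,[s\ne\sigma_i]\,e_0\Big),$$

where the bracket equals one if its condition holds and zero otherwise. Since $c_\sigma+\frac14\sum_ic_{i,\sigma_i}=e_0$, we have $\rho(C^\sigma)\le1$. Changing one sign changes the matrix by $h=128\epsilon/r$.

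The functions $F_i(\Delta)=\sum_\pi\pi_i\|\Delta_\pi\|_2$ are 1-Lipschitz. Let $q_\pi$ be the fraction of coordinates in which $\pi$ differs from $\sigma$, and put

$$H=\frac1r\sum_i\sigma_iF_i(\Delta)=\sum_\pi(1-2q_\pi)\|\Delta_\pi\|_2,\qquad X=\|\Delta\|-1+\epsilon .$$

We claim that every correction satisfies

$$H\ge1-\epsilon-\Big(3+\frac1{8\epsilon}\Big)X.\tag{8}$$

If $\|\Delta\|>2$, then $X>1$, and (8) follows from $H\ge-\|\Delta\|\ge-1-X$. Suppose that $\|\Delta\|\le2$. For $0<\eta\le1$, put

$$y=e_0+\frac1M\sum_{i,s}\Big(\tfrac12\|\Delta_{i,s}\|_2+\eta-\frac{16\epsilon}r[s\ne\sigma_i]\Big)f_{i,s}.$$

For large $M$, we have $\|y\|_2\le1+\epsilon/2$, so $y\in\hat K^\circ$. Also $c_{i,s}y=2\|\Delta_{i,s}\|_2+4\eta>\Delta_{i,s}y$, and the unlisted rows again keep a positive product with $y$. By (1), $\Delta_\pi y\ge c_\pi y$ for some $\pi$. With $D=\|\Delta_\pi\|_2\le2$ and $D'=\|\Delta\|-D$, this implies

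$$D+\epsilon\ge1+16\epsilon q_\pi-\tfrac12D'-r\eta .$$

Let $\eta\to0$ along a sequence on which $\pi$ is constant. We obtain $X\ge16\epsilon q_\pi+D'/2$. Hence

$$q_\pi\le\frac X{16\epsilon},\qquad0\le D'\le2X,\qquad|D-1|=|X-D'-\epsilon|\le X+\epsilon .$$

Since
$$H\ge(1-2q_\pi)D-D'\ge1-2q_\pi-|D-1|-D',$$
inequality (8) follows.

For $\Delta=\Delta^\sigma$, we have $\mathbb EX\le2\epsilon$. So (8) gives $\mathbb EH\ge\frac34-7\epsilon\ge\frac12$ for every $\sigma$. By Lemma 5, $L\ge r/(256\epsilon)$. Since $r\ge\frac13\log_2k$, this bound and (7) complete the proof. □

In particular, let $\hat x$ lie in the relative interior of a face of dimension at least $k$, and fix a ratio $\alpha>1$. The best Lipschitz constant of a randomized rule with this ratio is then of order $\sqrt k$, with constants depending only on $\alpha$.

### 4.4 Algorithm and a numerical example

The rules of Theorems 3 and 4 can be computed by convex quadratic programming. The inputs are $C$ and $\epsilon\in(0,1]$.

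**Phase I:** Compute $d(C)$. If $d(C)=0$, return $C$.

**Phase II (deterministic):** Solve Q$_G^\tau$ with $G=\{1,\dots,k\}$ and $\tau=\sqrt\epsilon\,d(C)$. Subtract $\lambda C-a$ from every row.

**Phase II (randomized):**

**Step 1:** Solve Q$_1,\dots,$ Q$_k$, and compute $\rho(C)$ and the weights (4).

**Step 2:** Select $J$ as in the proof of Theorem 4. Use the same random sequence whenever the estimate $C$ is revised.

**Step 3:** Solve Q$_{\{J\}}^\tau$ with $\tau=\sqrt{\epsilon/(2k)}\,\rho(C)$. Subtract $\lambda C-a$ from row $J$.

**Example 1** We take the example of [12] and scale its third objective by $s\in[1,2]$. The cone $\hat K$ is generated by $(-2,-1)$ and $(-3,-4)$, and

$$c_1=(-6,-1.5),\qquad c_2=(-3,0.5),\qquad c_3=s\,(2,1.5).$$

The three convex problems have the values
$$\rho_1=\frac3{\sqrt5},\qquad\rho_2=\frac4{\sqrt5},\qquad\rho_3=\frac{4s}{\sqrt{17}}.$$
Put $s_0=3\sqrt{17}/(4\sqrt5)\approx1.383$. The algorithm of [12] changes $c_3$ for $s<s_0$ and $c_1$ for $s>s_0$. At $s_0$, its output jumps by $6/\sqrt5\approx2.68$, which is twice the optimal value.

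The continuous rule of Theorem 2 subtracts

$$\frac{12s}{25s^2+114s+153}\,(-3s-3,\ 4s+12)$$

from all three rows. At $s_0$, its cost is about $2.63$, while $\rho\approx1.34$.

The randomized rule with $\epsilon=1/2$ never changes $c_2$. It changes $c_3$ for $s\le0.8s_0$ and $c_1$ for $s\ge1.25s_0$, and the probabilities vary continuously in between. At $s_0$, it returns either $\hat c_1=(-5.4,-2.7)$ or $\hat c_3\approx(3.08,0.77)$, each with probability $1/2$. Both outcomes have cost about $1.34$. □

## 5 Conclusion

We determined the cost of stability in inverse multi-objective linear programming. Although an optimal correction needs only one objective, every continuous deterministic rule with a finite ratio must sometimes change all $k$ objectives, and its ratio is at least $k$. For $1<p<\infty$, allowing $N$ continuous pieces lowers the best ratio to exactly $\lceil k/N\rceil$. For $p=2$, randomization gives nearly optimal one-objective corrections, with a Lipschitz constant whose order is optimal for $k\ge4$ under condition (H).

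Our Lipschitz upper bounds are proved only for $p=2$. The best constants for other exponents, and for randomized rules when (H) fails, remain open. We also do not know whether a deterministic rule can combine ratio exactly $k$ with a Lipschitz constant of order $k$.
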